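\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\oR}{\mathsf{R}}
\newcommand{\oc}{\mathsf{c}}
\newcommand{\oa}{\mathsf{a}}
\newcommand{\oU}{\mathsf{U}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\sgn}{sgn}

\title{The storage capacity of symmetric Ising networks:\\
more than one pattern bit per coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

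\begin{document}
\maketitle

\begin{abstract}
Krauth and M\'ezard (1989) asked how many independent uniform patterns can be
fixed points of a network of $N$ neurons with couplings $\pm1$. If $J_{ij}$
and $J_{ji}$ may differ, the network splits into Ising perceptrons and holds
at most $\alpha_\star\approx0.833$ pattern bits per coupling. A counting
argument already excludes more than one bit. Hopfield's energy function,
however, requires $J_{ij}=J_{ji}$. This halves the number of couplings and
ties the $N$ perceptrons together.

We prove that the one-bit limit fails for symmetric networks. For some
$\alpha_0>1/2$, with high probability a symmetric $\pm1$ matrix stores
$\alpha_0N$ patterns without a single error, and such a matrix can be found in
polynomial time. We also show that at small load $\alpha$ the optimal margin
is $\sqrt{2/(\pi\alpha)}-O(\sqrt\alpha)$, with or without symmetry. We do not
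determine the exact symmetric capacity.

The proof passes to Gaussian coordinates indexed by graphs. There each coupling
is realized as the sign of a Brownian motion, and each stability dominates the
modulus of a planar Brownian motion. A short list of explicit inequalities
shows that the two processes are compatible. A small reserve of neurons then
removes all remaining errors.
\end{abstract}

\section{Introduction}

Let $\Xi=(\xi_{i\mu})$ be an $N\times M$ matrix of independent uniform signs,
whose columns are the patterns. A \emph{symmetric Ising network} is a matrix
$J$ with $J_{ij}=J_{ji}\in\{-1,+1\}$ for $i\ne j$ and $J_{ii}=0$. It stores the
patterns if the stabilities
\[
  \frac{1}{\sqrt N}\,\xi_{i\mu}\sum_{j}J_{ij}\xi_{j\mu},
  \qquad 1\le i\le N,\quad 1\le\mu\le M,
\]
are all positive. Equivalently, every pattern is a strict local minimum of the
energy $-\frac12x^\top Jx$ on the cube \cite{Hop}. The least stability is the
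\emph{margin}. Write $M_N^{\rm sym}$ for the largest $M$ such that the first
$M$ patterns of an infinite sequence can be stored.

Without symmetry, each row of $J$ solves its own Ising perceptron. Krauth and
M\'ezard \cite{KM} predicted its capacity $\alpha_\star\approx0.833$. Ding and
Sun \cite{DS} and Huang \cite{Hua} proved matching bounds under numerical
hypotheses, Nakajima and Sun \cite{NS} proved universality in the disorder, and
Shmalo \cite{Shm} gave a computer-assisted verification of the hypotheses. An
unconstrained network thus holds at most $\alpha_\star+o(1)$ pattern bits per
coupling. The weaker bound $1+o(1)$ is elementary, since a given row satisfies
each constraint with probability at most $1/2$.

Much less is known for symmetric couplings. Clipping Hebb's rule to $\pm1$
gives approximate retrieval at small loads in the replica analysis of
Sompolinsky \cite{Som}, but even the unclipped rule stores only order
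$N/\log N$ patterns exactly \cite{MPRV}. For real couplings, Gardner, Gutfreund
and Yekutieli \cite{GGY} treated strongly diluted networks by the replica
method, and Hillar, Sohl-Dickstein and Koepsell \cite{HSK} give the lower bound
$1$ for fully connected ones. The algorithms for binary couplings
\cite{KR,ALS,LSZ,ZS}, the last of which reaches load $0.762$, treat one row at
a time. We know of no earlier linear lower bound for $M_N^{\rm sym}$.

A symmetric network has $\binom N2$ couplings. At the efficiency of the Ising
perceptron it would store $0.417N$ patterns, and at one bit per coupling it
would store $N/2$. It does better than both.

\begin{theorem}\label{thm:main}
There are $\alpha_0>1/2$, $\kappa_0>0$ and a randomized polynomial-time
algorithm which, given $\lfloor\alpha_0N\rfloor$ independent uniform patterns,
returns with probability tending to one a symmetric Ising network storing them
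with margin at least $\kappa_0$. In particular, with high probability
\[
  N M_N^{\rm sym}\Big/\binom N2\ \ge\ 2\alpha_0-o(1),\qquad 2\alpha_0>1 .
\]
\end{theorem}

At small loads the same construction is asymptotically optimal.

\begin{theorem}\label{thm:margin}
There are $\alpha_1,C>0$ such that for each fixed $\alpha\in(0,\alpha_1)$ and
$M=\lfloor\alpha N\rfloor$, the largest margin $\kappa_N$ of a symmetric Ising
network satisfies, with high probability,
\[
  \sqrt{\frac{2}{\pi\alpha}}-C\sqrt\alpha\ \le\ \kappa_N\ \le\
  \sqrt{\frac{2}{\pi\alpha}}+o(1).
\]
The lower bound is attained in polynomial time. The upper bound also holds for
$\pm1$ couplings that are not symmetric.
\end{theorem}

Theorem~\ref{thm:main} does not conflict with counting, because a network
need not determine its patterns. A union bound over the $2^{\binom N2}$
networks shows only that any network storing $\alpha N$ random patterns has at
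least $2^{(1-1/(2\alpha)-o(1))N}$ fixed points.

\begin{remark}[Scope]
The constant $\alpha_0$ comes from strict inequalities at load $1/2$ and is not
optimized. We do not prove that $M_N^{\rm sym}/N$ converges, and our only upper
bounds for it are those inherited from a single row. The exponent in the
running time is a large constant.
\end{remark}

There are three obstacles. First, the same $NM$ random signs appear as inputs
and as labels in $NM$ coupled constraints, so there is no matrix with
independent entries on which to condition. We expand functions of $\Xi$ in
graph-indexed Fourier sums. Entrywise operations then act on a Gaussian space,
and multiplication by $\Xi$ becomes a shift (\S\ref{sec:diagrams}). The sums
are the graph matrices of \cite{AMP}. Their Gaussian description follows the
one found by Jones and Pesenti \cite{JP} for vectors; see also \cite{CPTX}.

Second, the set of sign matrices is not convex, and we can afford little loss
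in reaching it. We solve a fixed-point equation in the spirit of Bolthausen
\cite{Bol}, then proceed by small orthogonal increments, as in
\cite{Sub,Mon,ES,MZ} (\S\ref{sec:construction}). What is new here is the form
this takes under symmetry. The mean stability is produced by matrices that are
already symmetric, so only the fluctuations of the stabilities pay the
factor two. An explicit choice of processes turns this saving into a
load above $1/2$ (\S\ref{sec:numerics}).

Third, this construction leaves a small fraction of the constraints violated,
and repairing one row disturbs all the others. We hold back a few neurons and
add them in groups of decreasing size, an idea that goes back to Kim and Roche
\cite{KR}. Each new neuron must satisfy its own constraints while also helping
the old ones (\S\ref{sec:exact}).

\section{The statements in diagram coordinates}\label{sec:diagrams}

Throughout, $0<\alpha<1$ and $\beta=\alpha^{-1/2}$. Until the reserve is added,
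there are $n$ neurons and $M=\alpha n+O(1)$ patterns. We write $\|\cdot\|$ for
$L^2$ norms, $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise
product, and $\varphi,\Psi$ for the standard Gaussian density and upper tail.

A \emph{diagram} is a finite simple bipartite graph, with vertices typed as
neurons or patterns and with two distinct ordered roots, in which every
non-root vertex lies on a simple path joining the roots. Isomorphisms preserve
types and roots. Each component of the non-root vertices, together with the
roots and its edges to them, is a \emph{strand}. The \emph{parts} of a diagram
are its strands and, if present, the edge joining the roots. A \emph{block} is
a diagram with at least two parts; both its roots have degree at least two.

Let $G$ have $k$ neurons and $l$ patterns apart from its roots. For distinct
labels $i,j$ of the types of the roots, put
\[
  G^n(i,j)=n^{-k/2}M^{-l/2}\sum_\phi\ \prod_{e\in E(G)}\xi_{\phi(e)} ,
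\]
where $\phi$ runs over injective, type-preserving labelings sending the roots
to $i,j$. If both roots are neurons, put $G^n(i,i)=0$.

Attach to each strand $S$ an independent variable $Z_S\sim N(0,|\Aut S|)$. Let
$\cJ$ be the $L^2$ space generated by the strands whose roots are both neurons.
Let $\cH$ be the $L^2$ space generated by the strands with root types (neuron,
pattern) and an independent uniform sign $\xi$. Identify a diagram having $k_S$
copies of each strand $S$ with the product of the monic Hermite polynomials of
degree $k_S$ in the $Z_S$, multiplied by $\xi$ if its roots are adjacent. The
diagrams then form orthogonal bases, with $\|G\|^2=|\Aut G|$. Their finite
linear combinations are the \emph{polynomials}, and $h\mapsto h^n$ extends to
these by linearity.

An element of the closed span of the strands is called \emph{Gaussian}. An
element of the closed span of the blocks is a \emph{block vector}. The block
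vectors are exactly the elements orthogonal to $1$, to all Gaussian elements
and, in $\cH$, to $\xi$. Exchanging the roots defines $G^\top$. On $\cJ$ this
permutes the variables $Z_S$ and corresponds to matrix transposition, so a
function of symmetric elements is symmetric.

For a nonempty diagram $G$ in $\cJ$, obtain $\oc G$ by attaching an edge at the
second root and moving that root to the new vertex. If the second root is a
leaf, obtain $\oa G$ by deleting it and moving the root to its neighbor;
otherwise $\oa G=0$. On elements of mean zero, $\oc$ is an isometry into the
Gaussian elements of $\cH$, and $\oa$ is a contraction. Set
\[
  \oR=\oc+\beta\,\oa .
\]
Write $Y\approx Y'$ if the entries of $Y-Y'$, off the diagonal in the square
case, are $O_r(n^{-1/2})$ in $L^r$ for every $r<\infty$.

\begin{lemma}[Diagram calculus]\label{lem:calculus}
Let $h,h'$ be polynomials in the same space, and let $Q\in\cJ$ be a polynomial
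of mean zero.
\begin{enumerate}
\item[(i)] $(hh')^n\approx h^n\circ h'^n$.
\item[(ii)] $n^{-1/2}Q^n\Xi\approx(\oR Q)^n$.
\item[(iii)] Let $|\psi(x)-\psi(y)|\le C|x-y|(1+|x|+|y|)^3$ and $\epsilon>0$.
With probability $1-O(n^{-10})$, the average of $\psi(h^n)$ along every row is
within $\epsilon$ of $\E\psi(h)$. For $h\in\cJ$ the same holds, for all $i<n$,
for the conditional expectation of $\psi(h^n(i,n))$ given the first $n-1$ rows
of $\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the normalized sum defined as above by any rooted simple bipartite
graph without isolated non-root vertices. Each Fourier character occurs in it a
bounded number of times. It is therefore $O(1)$ in $L^2$, and in every $L^r$ by
hypercontractivity.

(i) Multiplication by $\xi$ toggles the edge between the roots exactly. By
induction it remains to multiply a diagram $G$ by a strand $S$. Split the double
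sum according to which non-root vertices of $S$ and $G$ receive equal labels.
Repeated edges cancel. If $t$ pairs are identified and $t'$ of the resulting
vertices become isolated, the term has order $n^{-(t-t')/2}$. So only $t'=t$
matters. In that case every non-root neighbor of an identified vertex is also
identified. By connectedness, either $t=0$, or $S$ is matched isomorphically
with an entire strand of $G$. The first case adds a copy of $S$ to $G$. The
second removes a copy, with coefficient $k_S|\Aut S|+O(1/n)$. This is the
three-term recurrence of the Hermite polynomials.

(ii) In $n^{-1/2}\sum_jG^n(i,j)\xi_{j\mu}$, the labelings that avoid $\mu$ give
$(\oc G)^n(i,\mu)$. Suppose instead that a pattern vertex receives the label
$\mu$. It becomes a root, which leaves a factor $M^{-1/2}$, and its edge to $j$
is toggled. The term is negligible unless this isolates $j$, that is, unless
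$j$ was a leaf at that vertex. The sum over $j$ then gives
$(\sqrt{n/M}+O(1/n))(\oa G)^n(i,\mu)$.

(iii) The second root of a nonempty diagram is not isolated. Hence its row
averages are $O(n^{-1/2})$ in every $L^r$, and the stated conditional
expectations vanish. By (i), Markov's inequality and a union bound, each joint
moment of $\xi$ and finitely many strands, under either kind of average,
converges uniformly over rows with the stated probability. The limit law is
determined by its moments, so averages of continuous functions of polynomial
growth converge too. Apply this to $\psi(h)$, and use (i) to compare $h^n$ with
$h$ evaluated at the strand matrices.
\end{proof}

Thus $J\in\cJ$ represents a coupling matrix and $\xi\,\oR J$ its stabilities.
For $\eta>0$, call $(\alpha,\eta)$ \emph{attainable} if for every $\epsilon>0$
there is a symmetric $J\in\cJ$ of mean zero with
\begin{equation}\label{eq:attainable}
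  \bigl\||J|-1\bigr\|<\epsilon,\qquad
  \bigl\|(\eta-\xi\,\oR J)_+\bigr\|<\epsilon .
\end{equation}
Since $\oR$ is bounded, $J$ may be taken to be a polynomial. Both theorems rest
on the following two statements.

\begin{proposition}\label{prop:attain}
(a) Some pair $(\alpha,\eta)$ with $\alpha>1/2$ is attainable.
(b) For an absolute constant $C$ and all small $\alpha$, the pair
$(\alpha,\sqrt{2/(\pi\alpha)}-C\sqrt\alpha)$ is attainable.
\end{proposition}

\begin{proposition}\label{prop:exact}
Let $(\alpha,\eta)$ be attainable, $0<\alpha'<\alpha$ and $0<\kappa<\eta$. Then
a randomized polynomial-time algorithm finds, with high probability, a
symmetric Ising network on $N$ neurons storing $\lfloor\alpha'N\rfloor$
patterns with margin at least $\kappa$.
\end{proposition}

\section{The fixed point and the martingale phase}\label{sec:construction}

For a block $B$, obtain $B[k,l]$ by attaching paths of lengths $k$ and $l$ at
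the first and second roots and moving the roots to their far ends. This is a
strand unless $k=l=0$, and it has the same automorphisms as $B$. Stripping the
two paths recovers $(B,k,l)$, and $B[k,l]$ is never a path. We extend the
notation linearly to block vectors. Let $p_k$ be the path with $k$ edges
starting at a neuron, so that $p_1=\xi$.

For $0\le\theta<1$ put
\[
  \nu=\nu(\theta)=\frac1{1-\theta^2},\qquad r=r(\theta)=1-\beta\theta .
\]
Given a symmetric block vector $C\in\cJ$ and a block vector $F\in\cH$, define
the symmetric elements
\begin{align*}
 \Pi_\theta&=\sqrt\alpha\sum_{k\ge0}(-\theta)^kp_{2k+2},\\
 \oU_\theta(C,F)&=\sum_{k,l\ge0}(-\theta)^{k+l}\Bigl(C[2k,2l]
   +\sqrt\alpha\,F[2k,2l+1]+\sqrt\alpha\,F^\top[2k+1,2l]\Bigr).
\end{align*}

\begin{lemma}[Shift identities]\label{lem:shift}
Write $U=\oU_\theta(C,F)$. Then
\[
 \|\Pi_\theta\|^2=\alpha\nu,\qquad \oR\Pi_\theta=\xi+r\,\oc\Pi_\theta,\qquad
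 \|U\|^2=\nu^2\bigl(\|C\|^2+2\alpha\|F\|^2\bigr).
\]
The elements $U-C$ and $\oR U-F$ are Gaussian and orthogonal to all paths, and
\[
  \|\oR U-F\|^2=r^2\|U\|^2+(\nu-1)\|F\|^2 .
\]
If $C\perp C'$ and $F\perp F'$, these Gaussian elements are orthogonal to the
corresponding ones for $\oU_{\theta'}(C',F')$, for any $\theta'$.
\end{lemma}

\begin{proof}
The terms in each definition are orthogonal. The operator $\oc$ lengthens the
path at the second root by one edge, and $\oa$ shortens it, giving zero if it
has length zero. Reindexing gives the formula for $\oR\Pi_\theta$ and
\[
  \oR U=\sum_{k\ge0}(-\theta)^kF[2k,0]+r\,\oc U .
\]
The two terms on the right are orthogonal, because only the second has a leaf
as its second root. All the claims follow, since $B[k,l]$ determines $(B,k,l)$.
\end{proof}

Note that $\xi$ is produced at cost $\alpha$, but a block vector at cost
$2\alpha$. This is the saving mentioned in the introduction.

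Let $f,g$ be smooth functions with derivatives of polynomial growth, with $f$
odd and $\E g=0$. Here expectations are under the standard Gaussian. Put
\[
\begin{gathered}
 q_0=\E f^2,\quad b=\E f',\quad v_f=q_0-b^2,\quad D_f=\Var f',\\
 \ell=\E g',\quad v_g=\E g^2-\ell^2,\quad D_g=\Var g',
\end{gathered}
\]
and assume $b,\ell>0$. For a given $\theta$ define
\begin{equation}\label{eq:PQ}
\begin{gathered}
 P_1=q_0-\nu^2(v_f+2\alpha v_g),\qquad
 P_2=\ell^2-r^2\nu^2(v_f+2\alpha v_g)-(\nu-1)v_g,\\
 \Gamma=\begin{pmatrix}
 (\nu^2-1)D_f/b^2 & 2\alpha\nu^2D_g/b^2\\
 r^2\nu^2D_f/\ell^2 & (2\alpha r^2\nu^2+\nu-1)D_g/\ell^2
 \end{pmatrix}.
\end{gathered}
\end{equation}

\begin{lemma}[Fixed point]\label{lem:root}
Suppose $0<P_2<P_1$ and $\Gamma$ has spectral radius less than one. Put
\[
  \theta_0=\sqrt\alpha\,\bigl(1-\sqrt{P_2/P_1}\bigr),\qquad
  m=\sqrt{P_1(1-\theta_0^2)/\alpha}.
\]
Then there are unit Gaussian elements $z\in\cJ$, symmetric, and $Z\in\cH$ with
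\[
  \xi\,\oR f(z)=m+g(\xi Z),\qquad f(z)=m\Pi_{\theta_0}+\oU_\theta(C,F),
\]
where $C=f(z)-bz$ and $F=\xi g(\xi Z)-\ell Z$.
\end{lemma}

\begin{proof}
For any unit Gaussian elements $z=z^\top$ and $Z$, these formulas define block
vectors $C,F$ with $\|C\|^2=v_f$ and $\|F\|^2=v_g$. Put
\[
 J=m\Pi_{\theta_0}+\oU_\theta(C,F),\qquad
 z'=\frac{J-C}{b},\qquad Z'=\frac{\oR J-m\xi-F}{\ell}.
\]
We have $\|m\Pi_{\theta_0}\|^2=P_1$ and $r(\theta_0)^2P_1=P_2$. By
Lemma~\ref{lem:shift}, $z'$ and $Z'$ are therefore again unit Gaussian
elements, and $z'$ is symmetric.

Write $\Delta$ for differences between two inputs. The Hermite expansion and
the inequality $1-\rho^k\le k(1-\rho)$ for $|\rho|\le1$ give
$\|\Delta C\|^2\le D_f\|\Delta z\|^2$ and $\|\Delta F\|^2\le D_g\|\Delta Z\|^2$.
By Lemma~\ref{lem:shift},
\[
 \begin{pmatrix}\|\Delta z'\|^2\\ \|\Delta Z'\|^2\end{pmatrix}
 \le\Gamma
 \begin{pmatrix}\|\Delta z\|^2\\ \|\Delta Z\|^2\end{pmatrix}
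\]
entrywise. Some iterate of $(z,Z)\mapsto(z',Z')$ is thus a contraction of a
complete metric space. At the fixed point, $J=bz+C=f(z)$ and
$\oR J=m\xi+\ell Z+F$.
\end{proof}

Call a pair $(a,\sigma)$ of square-integrable variables with positive means
\emph{admissible} if, for some $\theta\in(0,1)$,
\begin{equation}\label{eq:adm}
\begin{gathered}
 r^2\,\E a^2+(\nu-1)\Var\sigma<(\E\sigma)^2<\E a^2,\\
 (2\theta^2-\theta^4)\,\E a^2+2\alpha\Var\sigma<(\E a)^2 .
\end{gathered}
\end{equation}
This is an open condition on four moments. The parameter $\theta$ need not be
the one used for the fixed point.

\begin{lemma}[Martingale phase]\label{lem:mart}
Assume the hypotheses of Lemma~\ref{lem:root}, with $q_0<1$. Let $Y$ be
standard Gaussian and $B$ an independent Brownian motion started at time $q_0$.
Let $a_q,\sigma_q$ be square-integrable integrands adapted to $(Y,B)$ and
$L^2$-continuous on $[q_0,1)$ apart from finitely many jumps. Suppose that
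$(a_q,\sigma_q)$ and its one-sided limits are admissible for all $q<1$, and
that almost surely
\[
  f(Y)+\int_{q_0}^1a_q\dd B_q\in\{-1,+1\},\qquad
  m+g(Y)+\int_{q_0}^1\sigma_q\dd B_q\ge\eta>0 .
\]
Then $(\alpha,\eta)$ is attainable.
\end{lemma}

\begin{proof}
Stop both integrals shortly before time $1$, and take a fine partition with
step lengths $\Delta_k$. On step $k$ replace the integrands by the conditional
expectations $a_k,\sigma_k$ of their initial values, given $Y$ and the earlier
normalized increments of $B$ along the partition. Under successive refinement
this approximation converges in $L^2$, uniformly in time, because the
integrands range over a relatively compact set. We may thus assume that every
$(a_k,\sigma_k)$ is admissible, and that the two discrete integrals are as
close as we wish to the original ones.

For each $k$, decrease $\theta$ to a value $\theta_k>0$ at which the first
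inequality in \eqref{eq:adm} becomes an equality. This is possible because its
left side equals $\E a_k^2$ at $\theta=0$. The last inequality persists, so
\[
 \bar a_k:=\bigl((2\theta_k^2-\theta_k^4)\,\E a_k^2+2\alpha\Var\sigma_k\bigr)^{1/2}
 \in(0,\E a_k).
\]
By continuity there is $c_k$ such that $\varsigma_k=\sgn(Y-c_k)$ satisfies
$\E\varsigma_ka_k=\bar a_k$.

We now construct orthonormal Gaussian sequences $z,z_1,z_2,\dots$ in $\cJ$, all
symmetric, and $Z,Z_1,Z_2,\dots$ in $\cH$. Take $z,Z,C,F$ from
Lemma~\ref{lem:root}. Put $C_0=z^2-1$, which is orthogonal to the odd function
$C$, and $U_0=\oU_{\sqrt\alpha/2}(C_0,0)$. Let $z_1,Z_1$ be the normalizations
of $U_0-C_0$ and $\oR U_0$.

Give step $k$ a set $I_k$ of $K$ consecutive indices, and write
$\bar z_k=K^{-1/2}\sum_{j\in I_k}z_j$, and likewise $\bar Z_k$. In $\cJ$ we let
$z$ play the role of $Y$, and $\varsigma_k\bar z_k$ that of the $k$th
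normalized increment. In $\cH$ we use $\xi Z$ and $\xi\bar Z_k$. Either family
consists of independent standard Gaussians, so we may regard $\varsigma_k,a_k$
as elements of $\cJ$ and $\sigma_k$ as an element of $\cH$. For $j\in I_k$ put
\[
\begin{gathered}
 C_j=(\varsigma_ka_k-\bar a_k)z_j,\qquad F_j=(\sigma_k-\E\sigma_k)Z_j,\qquad
 U_j=\oU_{\theta_k}(C_j,F_j),\\
 z_{j+1}=(U_j-C_j)/\bar a_k,\qquad Z_{j+1}=(\oR U_j-F_j)/\E\sigma_k .
\end{gathered}
\]
Inductively, $z_j$ and $Z_j$ are independent of everything constructed earlier
in their spaces. Hence $C_j,F_j$ are block vectors orthogonal to all earlier
ones, including $C,F$. By Lemma~\ref{lem:shift}, $z_{j+1},Z_{j+1}$ are Gaussian
and orthogonal to their predecessors. They have norm one, by the choice of
$\theta_k$ and because
\[
 \|U_j\|^2=\nu(\theta_k)^2\bigl(\E a_k^2-\bar a_k^2+2\alpha\Var\sigma_k\bigr)
 =\E a_k^2 .
\]
Summing over $j\in I_k$, the differences $z_{j+1}-z_j$ and $Z_{j+1}-Z_j$
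telescope. So in $L^2$
\[
 \frac1{\sqrt K}\sum_{j\in I_k}U_j=a_k\,\varsigma_k\bar z_k+O(K^{-1/2}),\qquad
 \frac1{\sqrt K}\sum_{j\in I_k}\oR U_j=\sigma_k\bar Z_k+O(K^{-1/2}).
\]
For large $K$, the element
$J=f(z)+\sum_k(\Delta_k/K)^{1/2}\sum_{j\in I_k}U_j$ therefore satisfies
\eqref{eq:attainable}.
\end{proof}

\section{The numerical conditions}\label{sec:numerics}

We prove Proposition~\ref{prop:attain}. The two processes depend on parameters
$w_0\in(0,1)$ and $v>0$ and on a speed function $s$.

\emph{The couplings.} For a real Brownian motion $W$ consider
$\E[\sgn W_1\mid W_t]$, the Krivine diffusion of \cite{EN}. Its second moment
is $q=\frac2\pi\arcsin t$. Its integrand against $\dd W_t$ has mean
$\sqrt{2/\pi}$ and second moment $\mathrm dq/\mathrm dt$. In the time $q$ the
integrand therefore satisfies
\[
  \E a_q^2=1,\qquad (\E a_q)^2=w:=\cos(\pi q/2).
\]
Start it at $t_0=\sqrt{1-w_0^2}$, so that
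$f(z)=1-2\Psi\bigl(z\sqrt{t_0/(1-t_0)}\bigr)$ and
\begin{equation}\label{eq:fdata}
  q_0=\tfrac2\pi\arcsin t_0,\qquad b^2=\tfrac2\pi t_0,\qquad
  D_f=b^2(1/w_0-1).
\end{equation}

\emph{The stabilities.} For a planar Brownian motion $\mathbf W$ put
\[
  X_t=\sqrt v\;\E\bigl[\,|\mathbf W_1|\bigm|\mathbf W_t\bigr],\qquad
  S_t=\bigl|\E\bigl[\mathbf W_1/|\mathbf W_1|\bigm|\mathbf W_t\bigr]\bigr|,
  \qquad 0.6\le t\le1 .
\]
Both are functions of the Bessel process $|\mathbf W_t|$, which is a strong
solution driven by its radial Brownian motion. The integrand of $X$ against
that motion is $\sqrt v\,S_t$. By Haagerup's identity \cite{Haa}, the expected
cosine of the angle between two planar standard Gaussians with correlation $t$
is
\[
  h(t)=\tfrac\pi4\,t\,\cF(t^2),\qquad
  \cF(x)={}_2F_1(\tfrac12,\tfrac12;2;x),\qquad \cF(1)=4/\pi .
\]
Apply it to $(\mathbf W_t/\sqrt t,\mathbf W_1)$, and to two copies of
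$\mathbf W_1$ that are independent given $\mathbf W_t$. This gives
$\E S_t=h(\sqrt t)$ and $\E S_t^2=h(t)$.

\begin{lemma}[Relative variance]\label{lem:delta}
For $t=1-\varepsilon$ we have $\Var S_t/(\E S_t)^2\le\delta(\varepsilon)$,
where
\[
  \delta(\varepsilon)=\exp\Bigl(\frac{\varepsilon}{4t^2}
  \bigl[(1+t)\log(1+t)+\varepsilon\log\varepsilon\bigr]\Bigr)-1 .
\]
The function $\delta$ is increasing, and
$\delta(\varepsilon)\le2^{\varepsilon/2}-1$.
\end{lemma}

\begin{proof}
Write $G=\log\cF=\sum_{k\ge1}g_kx^k$. The hypergeometric equation becomes
$x(G''+G'^2)+2G'=1/(4(1-x))$, that is,
\[
  k(k+1)g_k+\sum_{i+j=k}ij\,g_ig_j=\tfrac14 .
\]
By induction $0\le g_k\le1/(4k(k+1))$, since the sum then lies between $0$ and
$(k-1)/(32k)$. Hence
\[
 \log\frac{h(t)}{h(\sqrt t)^2}=G(1)-2G(t)+G(t^2)
 \le\frac14\sum_{k\ge1}\frac{(1-t^k)^2}{k(k+1)} .
\]
The right side increases with $\varepsilon$, and summation by parts shows that
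it equals $\log(1+\delta(\varepsilon))$. Finally, the bracket in the definition
of $\delta$, divided by $t^2$, is
$\sum_{j\ge1}t^{2j-2}/(j(2j-1))\le2\log2$.
\end{proof}

Realize the initial radius as $|\mathbf W_{0.6}|=\sqrt{0.6}\,\varrho(Y)$, where
$\varrho(z)=\sqrt{-2\log\Psi(z)}$. The formula for the mean of a Rice
distribution gives
\[
  X_{0.6}=A\,H(Y),\qquad A^2=\pi v/5,\qquad
  H(z)={}_1F_1\bigl(-\tfrac12;1;\tfrac32\log\Psi(z)\bigr).
\]

\begin{lemma}[Quadratic majorant]\label{lem:majorant}
$H(z)\le\widehat H(z):=1.48+0.465z+z^2/8$ for all real $z$.
\end{lemma}

\begin{proof}
The function $\mathcal E=\varphi/\Psi$ is convex, with $0<\mathcal E'<1$
\cite{Sam}. We have $\varrho'=\mathcal E/\varrho$. As a function of
$\varrho^2$, the quantity $\mathcal E^2$ vanishes at $0$ and has the increasing
derivative $\mathcal E'$. So $\varrho'$ is increasing and at most $1$. Also
$H=\sqrt{2/\pi}\;u(\sqrt{3/2}\,\varrho)$, where
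$u(y)=\E|(y,0)+\mathbf W_1|$ is convex, increasing and $1$-Lipschitz on
$[0,\infty)$. Thus $H$ is convex and increasing, with $H'\le\sqrt{3/\pi}<0.978$.
Its power series gives the following values.
\[
\begin{array}{c|ccccccccc}
 z&-2&-1.5&-1&-0.5&0&0.5&1&1.5&2\\\hline
 H\le&1.018&1.052&1.126&1.260&1.463&1.733&2.057&2.420&2.811\\
 \widehat H\ge&1.050&1.063&1.140&1.278&1.480&1.743&2.070&2.458&2.910
\end{array}
\]
Every gap exceeds $1/128$, the largest distance between $\widehat H$ and its
chords on this grid. Convexity of $H$ settles $[-2,2]$. For $z\le-2$ we have
$H\le1.018<\min\widehat H$. For $z=2+x$ with $x\ge0$ we have
$\widehat H-H\ge0.099-0.013x+x^2/8>0$.
\end{proof}

Take $g=A(\widehat H-1.605)$, which has mean zero and
\begin{equation}\label{eq:gdata}
  \ell=0.465A,\qquad v_g=A^2/32,\qquad D_g=A^2/16 .
\end{equation}
Since $X_1\ge0$, Lemma~\ref{lem:majorant} gives
\begin{equation}\label{eq:eta}
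  m+g(Y)+X_1-X_{0.6}\ \ge\ \eta:=m-1.605A .
\end{equation}
Given a speed $s(q)>0$, define the time change $t=1-\varepsilon(q)$ by
\begin{equation}\label{eq:clock}
  \Lambda(\varepsilon):=v\int_{1-\varepsilon}^1h(\sqrt t)^2\dd t
  \ =\ L(q):=\int_q^1s .
\end{equation}
We need $L(q_0)=\Lambda(0.4)$. In the time $q$ the integrand of $X$ is
$\sigma_q=\sqrt s\,S_t/\E S_t$. Writing $x=s\,\delta(\varepsilon)$,
admissibility follows if some $\theta$ satisfies
\begin{equation}\label{eq:adm2}
  (1-\beta\theta)^2+(\nu-1)x<s<1,\qquad 2\theta^2-\theta^4+2\alpha x<w .
\end{equation}

The function $h(\sqrt t)^2$ is a power series with nonnegative coefficients, so
it is increasing and convex, and $\Lambda$ is concave. Its values at
$t=0.95,0.85,0.75,0.65$ exceed $0.881,0.725,0.601,0.496$. By the midpoint rule,
\begin{equation}\label{eq:Lambda}
 \Lambda(\varepsilon)/v\ \ge\ 0.0881,\ 0.1606,\ 0.2207,\ 0.2703
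 \quad\text{at}\quad\varepsilon=0.1,\ 0.2,\ 0.3,\ 0.4 .
\end{equation}
By concavity, linear interpolation of these bounds and $\Lambda(0)=0$ is
valid.

\begin{proof}[Proof of Proposition~\ref{prop:attain}(a)]
Take $t_0=0.9$, so that $w_0=\sqrt{0.19}$, and take $v=0.405$.

\emph{The fixed point.} To six places, \eqref{eq:fdata} and \eqref{eq:gdata}
give
\[
\begin{gathered}
 q_0=0.712867,\quad b^2=0.572958,\quad A^2=0.254469,\\
 \ell^2=0.055023,\quad v_g=0.007952,\quad D_g=0.015904 .
\end{gathered}
\]
At $\alpha=1/2$ and $\theta=0.45$, formula \eqref{eq:PQ} gives
$P_1=0.48038\ldots$ and $P_2=0.02226\ldots$. Therefore
\[
  m^2>0.664>0.656>(1.605A)^2,\qquad
  \Gamma\le\begin{pmatrix}0.741&0.044\\2.802&0.134\end{pmatrix}.
\]
Thus $\eta>0$. Moreover $(15,1)\,\Gamma<(15,1)$ entrywise, so the spectral
radius is below one. These strict inequalities persist for $\alpha$ slightly
above $1/2$. Fix such an $\alpha\le0.5005$.

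\emph{The speed.} Parametrize $w\in(0,w_0]$ by $y\in(0,y_0]$ through
\[
  \omega=y^2-y^4/4,\qquad w=\min\{3\omega,\ \omega+0.03\}.
\]
The branches meet at $y_1=0.1227\ldots$, where $w=0.045$, and
$y_0=0.6770\ldots$. Put
\[
  s=(1-y)^2+y^2/50,\qquad \theta=\sqrt\alpha\,y .
\]
Then $s<1$, and $s$ decreases in $y$. We claim that
\begin{equation}\label{eq:xclaim}
  L(q_0)<\Lambda(0.4),\qquad x\le0.64\,w\ \ (y\le y_1),\qquad
  x\le0.0295\ \ (y\ge y_1).
\end{equation}
We have $|\mathrm dq|=\frac2\pi(1-w^2)^{-1/2}\dd w$ and
\[
  \int_0^ys\dd\omega=y^2-\tfrac43y^3+0.26y^4+0.4y^5-0.17y^6 .
\]
Bounding $(1-w^2)^{-1/2}$ between consecutive values of $y$ below by its value
at the larger one gives the second column. The fourth column comes from
\eqref{eq:Lambda}. It shows that $\varepsilon\le\bar\varepsilon$ up to the
given $y$. The last column multiplies $\delta(\bar\varepsilon)$ by the value of
$s$ in the preceding row, so it bounds $x$ between the two rows.
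\begin{center}
\begin{tabular}{ccccccc}
\toprule
$y$&$L\le$&$\bar\varepsilon$&$\Lambda(\bar\varepsilon)\ge$&
$\delta(\bar\varepsilon)\le$&$s\le$&$x\le$\\\midrule
$y_1$&0.0243&0.10&0.0356&0.0311&0.770&\\
0.20&0.0352&0.10&0.0356&0.0311&0.641&0.0240\\
0.28&0.0490&0.15&0.0503&0.0454&0.520&0.0292\\
0.35&0.0617&0.19&0.0621&0.0565&0.425&0.0294\\
0.41&0.0723&0.23&0.0723&0.0675&0.352&0.0287\\
0.50&0.0868&0.29&0.0869&0.0837&0.255&0.0295\\
$y_0$&0.1083&0.40&0.1094&0.1131&&0.0289\\\bottomrule
\end{tabular}
\end{center}
For $y\le y_1$ we have $\varepsilon\le0.1$. There
$\delta\le0.353\varepsilon$, $\Lambda\ge0.3568\varepsilon$ and
$L\le1-q\le0.637w$, so $x\le0.64w$. This proves \eqref{eq:xclaim}.

Now $\nu-1\le\frac23y^2$ and $x<0.03$, which gives the first condition in
\eqref{eq:adm2}. For the second, $2\theta^2-\theta^4\le2\alpha\omega$, while
\eqref{eq:xclaim} gives $\omega+x\le0.9989w$. Hence $2\alpha(\omega+x)<w$.

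\emph{Matching the clocks.} Replace $s$ by $0.9$ on an initial interval
$[q_0,q_1)$ with $q_1\le0.9$. This does not change $\varepsilon(q)$ for
$q\ge q_1$. The choice $q_1=0.9$ would give
$L(q_0)>0.168>0.4v\ge\Lambda(0.4)$, so some $q_1$ gives equality. On
$[q_0,q_1]$ we then have $x\le0.102$ and $w\ge0.156$, and \eqref{eq:adm2} holds
with $\theta=0.1$. Lemma~\ref{lem:mart} and \eqref{eq:eta} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:attain}(b)]
Take $w_0=3\alpha$ and $s=1-w$, and choose $v$ so that $L(q_0)=\Lambda(0.4)$.
As $\alpha\to0$ we have $L(q_0)\sim6\alpha/\pi$, so $4\alpha\le v\le8\alpha$.
From $\delta\le0.38\varepsilon$, $\Lambda\ge0.675v\varepsilon$ and $L\le w$ we
get $2\alpha x\le0.3w$. Thus \eqref{eq:adm2} holds with $\theta=\sqrt\alpha\,w$
when $\alpha$ is small.

For the fixed point take $\theta=\sqrt\alpha$, so that $r=0$. The matrix
$\Gamma$ is triangular, with diagonal entries tending to $2/3$ and $0$. Also
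$P_1=2/\pi-O(\alpha)$, $0<P_2=O(\alpha)$ and $\theta_0^2\le\alpha$. Hence
$m\ge\sqrt{2/(\pi\alpha)}-O(\sqrt\alpha)$. Since $A=O(\sqrt\alpha)$,
Lemma~\ref{lem:mart} and \eqref{eq:eta} give the claim.
\end{proof}

\section{From approximate to exact storage}\label{sec:exact}

We prove Proposition~\ref{prop:exact}. Write $|u|_n=|u|/\sqrt n$. Constants
$C$ in this section depend only on $\alpha$. We use Spencer's theorem
\cite{Spe} in the randomized polynomial-time form of Lovett and Meka \cite{LM}.
For a matrix $T$ with entries in $[-1,1]$, at most $n$ rows and $k\le n$
columns, it gives $\chi\in\{\pm1\}^k$ with
\begin{equation}\label{eq:spencer}
  |T\chi|_\infty\le C\sqrt{k\log(2n/k)}\le C'(nk)^{1/4}.
\end{equation}

Suppose a new neuron has pattern bits $x\in\{\pm1\}^M$ and couplings
$w\in\R^n$ to the first $n$ neurons. These couplings give it the stabilities
\[
  s_x(w)=n^{-1/2}\,x\circ\Xi^\top w .
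\]
They also add $n^{-1/2}\xi_{i\mu}w_ix_\mu$ to stability $(i,\mu)$.

\begin{lemma}[Unbiased rounding]\label{lem:round}
Fix $\rho\in(0,1/2]$ and let $n$ be large. If $w^0\in\{\pm1\}^n$ and
$|p-(1-\rho)w^0|_\infty\le\rho$, one can sample $w\in\{\pm1\}^n$ with $\E w=p$
and $|s_x(w-p)|_\infty\le C\rho^{1/4}$.
\end{lemma}

\begin{proof}
We round one binary digit at a time, as in \cite{LSV}. Write
$p_i=w_i^0(1-2d_i)$ with $0\le d_i\le\rho$. First round each $d_i$, without
bias, to an adjacent multiple of $2^{-j_0}$, where $j_0=\lceil\log_2n\rceil$.
Then, for $j=j_0,\dots,1$, take the columns $i$ with $2^jd_i$ odd. Apply
\eqref{eq:spencer} to these columns of $(\xi_{i\mu}w_i^0)_{\mu,i}$, with a row
of ones added. Add $\pm2^{-j}\chi$ to $d$, with a uniform sign.

Each step preserves $\E d$ and keeps $d$ in $[0,1]^n$, and at the end
$d\in\{0,1\}^n$. The row of ones keeps
$\sum_id_i\le\rho n+C\sqrt n\le2\rho n$. So step $j$ involves at most
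$2^{j+1}\rho n$ columns. The errors sum to at most
$n^{-1/2}+C\sum_j2^{-j}(2^j\rho)^{1/4}$.
\end{proof}

With probability $1-o(1)$, the matrix $\Xi$ has the following properties.
\begin{enumerate}
\item[(P1)] Its operator norm is at most $C\sqrt n$.
\item[(P2)] For a fixed $D\ge1$, every submatrix with at most $n/D$ rows and at
most $n/D$ columns has squared operator norm at most $Cn\log(eD)/D$.
\item[(P3)] The matrix $G=n^{-1/2}\Xi^\top\Xi$ satisfies
$\sum_{\mu'\ne\mu}G_{\mu'\mu}^4\le4n$ for all $\mu$.
\item[(P4)] For all $x$ and all $d\in\R^M$ there is $u$ with $s_x(u)=d$ and
$|u|_\infty\le C_1|d|_n$, where $C_1=C_1(\alpha)$.
\end{enumerate}
The first two follow from the usual net argument and a union bound. The third
follows from Markov's inequality for a high central moment, since given column
$\mu$ the summands are independent with mean at most $3$. The last is the dual
form of the theorem of \cite{LPRTV} that, for $\alpha<1$, with high probability
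$|\Xi\lambda|_1\ge c(\alpha)\,n|\lambda|$ for all $\lambda\in\R^M$. The vector
$u$ can be found by linear programming.

Call an $n\times M$ matrix a \emph{demand} if it is nonnegative and its rows
have Euclidean norm at most one.

\begin{lemma}[One more neuron]\label{lem:helper}
Let $(\alpha,\eta)$ be attainable and $\iota>0$. There are $\gamma,K>0$ and a
randomized polynomial-time rule $(\Xi,E,x)\mapsto w\in\{\pm1\}^n$ such that the
following holds with probability $1-o(1)$ over $\Xi$. For every demand $E$ and
uniform $x$,
\begin{enumerate}
\item[(a)] all entries of $s_x(w)$ are at least $\eta-3\iota$ with probability
at least $1-n^{-2}$;
\item[(b)] $\xi_{i\mu}\E[w_ix_\mu]\ge\gamma(E_{i\mu}-\frac16E'_{i\mu})-K/\sqrt n$
for all $i,\mu$, where $E'$ is some demand.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\rho$ so that $\rho\eta$ and the error in Lemma~\ref{lem:round} are both
at most $\iota$. Let $\tau>0$ be a small constant depending only on $\alpha$.

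\emph{A linear rule that meets the demand.} Put
$e_\mu=\frac Dn\sum_iE_{i\mu}$ and $E^\circ_{i\mu}=(E_{i\mu}-e_\mu)_+$. Then
$|e|\le D$, and each column of $E^\circ$ has at most $n/D$ nonzero entries.
Define
\[
  y_i=\sum_\mu\xi_{i\mu}(E^\circ_{i\mu}+e_\mu)x_\mu,
  \qquad\text{so that}\qquad \xi_{i\mu}\E[y_ix_\mu]\ge E_{i\mu}.
\]
We show that $y$ does little harm to the new neuron. We have
\[
  s_x(y)=\sqrt n\,e+x\circ Tx+x\circ T'x,
\]
where $T=n^{-1/2}\Xi^\top(\Xi\circ E^\circ)$ and
$T'_{\mu'\mu}=G_{\mu'\mu}e_\mu\mathbf 1_{\mu'\ne\mu}$. The first term is
nonnegative.

By (P1), the rows of $T$ satisfy $\sum_\mu|T_\mu|^2\le Cn$. So at most $n/D$
rows have $|T_\mu|^2>CD$. Applying (P2) to each column of $E^\circ$ shows that
these rows have total squared norm at most $Cn\log(eD)/D$. The remaining rows
satisfy $\sum|T_\mu|^4\le CDn$. By Cauchy--Schwarz and (P3), also
$\sum_\mu|T'_\mu|^4\le4D^4n$. Use second moments for the exceptional rows and
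fourth moments for all others. For $t>0$ this gives
\[
  \E\bigl|(-t-s_x(y))_+\bigr|_n^2\le C\Bigl(\frac{\log(eD)}D+\frac{D^4}{t^2}\Bigr).
\]
Let $\bar y$ be $y$ clipped entrywise at $\pm\rho/(2\gamma)$, and note that
$\E y_i^4\le3(1+D)^4$. Choose $D$ large, and then $\gamma$ small. For every
demand we obtain
\begin{equation}\label{eq:linear}
  \E\bigl|(-\iota/\gamma-s_x(y))_+\bigr|_n^2\le\tau^2,\qquad
  \max_i\E(y_i-\bar y_i)^2\le\tau^2,
\end{equation}
and we may also assume $C_1\tau\gamma\le\rho/2$.

\emph{A rule that nearly stabilizes the new neuron.} Take a polynomial $Q$
satisfying \eqref{eq:attainable} with $\epsilon$ much smaller than
$\tau\gamma$. Append $x$ to $\Xi$ as row $n+1$, and put $Q_i=Q^{n+1}(i,n+1)$
and $w_i^0=\sgn Q_i$, with $\sgn0=1$. Apply Lemma~\ref{lem:calculus}, (P1) and
Markov's inequality. With probability $1-o(1)$ over $\Xi$,
\begin{equation}\label{eq:base}
 \PP_x\bigl(|(\eta-s_x(w^0))_+|_n>\tau\gamma\bigr)\le n^{-2},\qquad
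 \max_i\E_x(w_i^0-Q_i)^2\le(\tau\gamma)^2 .
\end{equation}
A diagram $G_0$ in $Q$ contributes to $\E_x[Q_ix_\mu]$ only if its second root
is a leaf, and it then contributes $(1+O(1/n))M^{-1/2}(\oa G_0)^n(i,\mu)$. By
Lemma~\ref{lem:calculus}(iii), with high probability
$\sum_\mu(\E_x[Q_ix_\mu])^4=O(1/n)$, uniformly in $i$. So for large $K$ the
entries exceeding $K/\sqrt n$ in absolute value have norm at most $\tau\gamma$
in each row. By \eqref{eq:base} and Bessel's inequality, $\E_x[w^0x^\top]$ is
the sum of a matrix with entries bounded by $K/\sqrt n$ and a matrix with row
norms at most $2\tau\gamma$.

\emph{Combining the rules.} Put
\[
  p^0=(1-\rho)w^0+\gamma\bar y,\qquad d=(\eta-2\iota-s_x(p^0))_+ .
\]
If $C_1|d|_n\le\rho/2$, let $p=p^0+u$ with $u$ from (P4). Otherwise try the
same with $\bar y$ replaced by zero. If that also fails, let $p=w^0$. In every
case, round $p$ to $w$ by Lemma~\ref{lem:round}. By \eqref{eq:base}, both
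attempts fail with probability at most $n^{-2}$. This proves (a).

For the first attempt, entrywise,
\[
  d\le(\eta-s_x(w^0))_++\gamma\bigl(-\iota/\gamma-s_x(y)\bigr)_+
  +\gamma\,|s_x(y-\bar y)| .
\]
So $\E|d|_n^2\le C(\tau\gamma)^2$ by \eqref{eq:linear}, \eqref{eq:base} and
(P1). If the first attempt fails, then $|p-p^0|_\infty\le2\rho<4C_1|d|_n$.
Hence $|p-p^0|_\infty\le4C_1|d|_n$ in all cases. It follows that every
coordinate of $p-(1-\rho)w^0-\gamma y$ has $L^2$ norm at most $C\tau\gamma$.
Since the rounding is unbiased, Bessel's inequality gives (b) once
$(C+2)\tau\le1/6$.
\end{proof}

\begin{lemma}[Noise]\label{lem:noise}
Let $\zeta\in\R^M$, $M\le n$, satisfy
$\E e^{\langle u,\zeta\rangle}\le e^{Ck|u|^2/2}$ for all $u$. For every
$\gamma>0$ there are $K',c>0$, depending only on $\gamma$ and $C$, such that
\[
 \PP\Bigl(\sum_\mu\bigl(|\zeta_\mu|-K'(nk)^{1/4}\bigr)_+^2>(\gamma k/6)^2\Bigr)
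 \le e^{-ck}.
\]
\end{lemma}

\begin{proof}
Put $V=Ck$ and $t=K'(nk)^{1/4}$. Averaging the hypothesis over a Gaussian $u$
gives $\E\exp(|\zeta_I|^2/4V)\le2^{|I|/2}$ for every set $I$ of coordinates.
The sum in the statement is at most $\max_I(|\zeta_I|^2-t^2|I|)$. Its
exponential moment at $1/(4V)$ is therefore at most
\[
  \bigl(1+\sqrt2\,e^{-t^2/4V}\bigr)^n\le\exp(64nV^2/t^4)=\exp(64C^2k/K'^4).
\]
Apply Markov's inequality and take $K'$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
Choose $\iota$ with $\eta-4\iota>\kappa$, and take $\gamma,K,K'$ from the last
two lemmas. Let $\lambda>0$ be small in terms of all these constants and of
$\alpha-\alpha'$. Put $n=\lfloor N/(1+\lambda)\rfloor$ and
$M=\lfloor\alpha n\rfloor\ge\alpha'N$, adding fresh random patterns if
necessary. The last $k=N-n$ neurons form the reserve.

Divide the reserve into $l_*=\lceil\frac23\log_2n\rceil$ groups. For $l<l_*$,
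group $l$ has size $k_l=\lfloor k/2^l\rfloor$, and the last group takes the
rest. Then $k_{l+1}\ge k_l/3$, every $k_l$ is at least of order $n^{1/3}$, and
$k_{l_*}=O(n^{1/3})$.

Let $S$ be the matrix of stabilities of the first $n$ neurons, normalized by
$\sqrt n$ and counting only the couplings chosen so far. Before group $l$ is
added we maintain the entrywise bound
\begin{equation}\label{eq:invariant}
  S\ \ge\ \eta_l-\frac{\gamma k_l}{\sqrt n}\,E\qquad\text{for a demand }E .
\end{equation}
The algorithm uses $E=\sqrt n\,(\eta_l-S)_+/(\gamma k_l)$. Among the first $n$
neurons we use the couplings $\sgn Q^n(i,j)$, where the polynomial $Q$
satisfies \eqref{eq:attainable} with $\epsilon$ much smaller than
$\gamma\lambda$. Lemma~\ref{lem:calculus} and (P1) give \eqref{eq:invariant}
for $l=1$ and $\eta_1=\eta$, with high probability.

Couple each neuron of group $l$ to the first $n$ neurons by the rule of
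Lemma~\ref{lem:helper}, using the current $E$. Given the past, the pattern bits
of these neurons are independent and uniform. Row $i$ of $\sqrt n\,S$ changes
by its conditional mean plus a centered vector $\zeta$. Since $|w_i|=1$, each
of the $k_l$ independent terms in $\langle u,\zeta\rangle$ is subgaussian with
variance proxy $C|u|^2$. So Lemma~\ref{lem:noise} applies. Together with
Lemma~\ref{lem:helper}(b), it shows that outside an event of probability
$ne^{-ck_l}$ the new stabilities satisfy
\[
  S\ge\eta_{l+1}-\frac{\gamma k_l}{3\sqrt n}\,E'',\qquad
  \eta_{l+1}=\eta_l-K\frac{k_l}n-K'\Bigl(\frac{k_l}n\Bigr)^{1/4},
\]
for some demand $E''$. This restores \eqref{eq:invariant}.

The losses $\eta_l-\eta_{l+1}$ sum to at most $C(K+K')\lambda^{1/4}\le\iota$.
After the last group, the remaining error is at most
$\gamma k_{l_*}/\sqrt n=o(1)$ in every entry. So all stabilities of the first
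$n$ neurons are at least $\eta-2\iota$. By Lemma~\ref{lem:helper}(a) and a
union bound, those of the reserve are at least $\eta-3\iota$.

It remains to couple the reserve to itself. By \eqref{eq:spencer} there are
signs $\chi_j$, $j>n$, with
$|\sum_{j>n}\chi_j\xi_{j\mu}|\le C\lambda^{1/4}\sqrt n$ for all $\mu$. Put
$J_{jj'}=\chi_j\chi_{j'}$ for distinct $j,j'>n$. This changes the stabilities
of the reserve by at most $C\lambda^{1/4}+n^{-1/2}\le\iota$, and affects no
other neuron. The final margin is at least
$(\eta-4\iota)\sqrt{n/N}\ge\kappa$.

The algorithm evaluates two fixed polynomials, solves $O(n)$ linear programs
and makes $O(n\log n)$ calls to \eqref{eq:spencer}. It therefore runs in
polynomial time.
\end{proof}

\section{Assembly}\label{sec:assembly}

\emph{Lower bounds.} Take $(\alpha,\eta)$ from
Proposition~\ref{prop:attain}(a). Proposition~\ref{prop:exact} gives
Theorem~\ref{thm:main} for any $\alpha_0\in(1/2,\alpha)$ and
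$\kappa_0\in(0,\eta)$. For the lower bound in Theorem~\ref{thm:margin}, apply
Proposition~\ref{prop:attain}(b) at load $\alpha+\alpha^2$, and then
Proposition~\ref{prop:exact}. The change of load alters the margin by
$O(\sqrt\alpha)$.

\emph{Upper bounds.} Suppose a network with $\pm1$ couplings, symmetric or not,
has margin $\kappa$. Summing all its stabilities gives
\[
  \kappa N^{3/2}M\le\sum_{i\ne j}\Bigl|\sum_\mu\xi_{i\mu}\xi_{j\mu}\Bigr|
  =(1+o(1))N^2\sqrt{2M/\pi}
\]
with high probability, because the terms with $i<j$ are pairwise independent.
This completes Theorem~\ref{thm:margin}. For the capacity, the first row of a
storing network solves an Ising perceptron with $N-1$ inputs and Bernoulli
disorder. Combined with \cite[Theorem~1.1]{Shm}, which is used nowhere in our
proofs, Theorem~\ref{thm:main} therefore gives, with high probability,
\[
  \tfrac12<\alpha_0-o(1)\ \le\ M_N^{\rm sym}/N\ \le\ \alpha_\star+o(1).
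\]

\emph{What is computed.} The numerical inputs are nine values of $H$, four
values of $h$, the quantities \eqref{eq:PQ} at one point, and the table and
accompanying constants in the proof of Proposition~\ref{prop:attain}(a). Each
is an evaluation of a displayed elementary or hypergeometric function, and
bounds are rounded in the safe direction. No numerical optimization or
interval-arithmetic software is involved.

\end{document}
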